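# A strong invariance principle for the least squares cross-validation bandwidth in hazard rate estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a single large sample size, the relative error of the least squares cross-validation bandwidth is known to be approximately normal and of order $n^{-1/10}$. We show that the whole sequence of normalized errors is almost surely approximated by one stationary Gaussian process evaluated at $\log n$. This holds for hazard rates and densities, with complete or right-censored data. We assume a compactly supported second-order kernel with mild regularity, and a target with two uniformly continuous derivatives near the support of the weight. Except for densities with complete data, the weight must vanish near the end of follow-up. We deduce the exact almost sure rate $n^{-1/10}(\log\log n)^{1/2}$ with its constant, and the exact growth of the accumulated excess error. No data-driven bandwidth has a better order at almost every member of a suitable one-parameter family through the given target.

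*Key words and phrases.* Bandwidth, censored data, cross-validation, hazard rate, law of the iterated logarithm, strong approximation.

## 1. Introduction

Least squares cross-validation gives an asymptotically optimal bandwidth for kernel estimators of densities under censoring [Marron and Padgett (1987)] and of hazard rates [Sarda and Vieu (1991)]. Let $\hat h_c$ be this bandwidth, and let $\hat h_0$ and $h_0$ minimize the integrated square error (ISE) and its mean. For densities and complete samples, Hall and Marron (1987a) proved that the relative distances between these bandwidths are asymptotically normal and of order $n^{-1/10}$. Patil (1993) extended the analysis to hazard rates and censored samples in one formulation. Gámiz, Mammen, Martínez-Miranda and Nielsen (2016) and Gámiz, Martínez-Miranda and Nielsen (2019) obtained normal limits for local linear hazard estimators and for one-sided variants of cross-validation. Lower bounds for arbitrary selectors are due to Hall and Marron (1987b), Hall and Johnstone (1992) and, for hazard rates, Fermanian (2001).

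These distributional results concern one sample size at a time. They do not describe a bandwidth that is recomputed as data accumulate. In particular, they do not give its almost sure rate, the total error it costs, or the sample size after which it stays accurate.

We answer these questions by replacing Patil's central limit theorem with an almost sure Gaussian approximation that holds simultaneously for all sample sizes. The central limit theorem follows, with a correction to its variance. So do a compact law of the iterated logarithm and a strong law for the accumulated excess ISE. We also prove an almost sure lower bound of matching order for arbitrary selectors.

To our knowledge these almost sure results are new even for density estimation from complete samples. The closest work is that of Giné and Mason (2004), who proved a law of the iterated logarithm for the ISE at nonrandom bandwidths, and of Döbler, Kasprzak and Peccati (2022), who proved weak functional limit theorems for $U$-statistics with size-dependent kernels. We use the decomposition into linear and degenerate parts of Hall and Marron (1987a), and the idea of successive conditional coupling of Berkes and Philipp (1979). The lower bound combines a reduction to a parametric problem, as in the lower bounds above, with the accumulation of testing errors used by Duchi and Haque (2024); see also Farrell (1964).

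Section 2 fixes the notation. Section 3 states and proves the theorems, using lemmas that are proved in Section 4.

## 2. Notation and estimator

Lifetimes with distribution function $F^0$ and density $f^0$ are censored on the right by independent times with continuous distribution function $H$. Complete samples correspond to $H\equiv0$. We observe an i.i.d. sequence $O_i=(X_i,\Delta_i)$, where $X_i$ is the smaller of the two times and $\Delta_i$ indicates that it is the lifetime. Put $S^0=1-F^0$ and $S=1-F=S^0(1-H)$. Let $F_n(x)=(n+1)^{-1}\sum_{i\le n}I_{[X_i\le x]}$, and let $F_n^0$ be the Kaplan–Meier estimator.

Following Patil (1993), the target is $\eta=(1-H)f^0/Q$, and $Q$ is estimated by $Q_n$. The cases are:

- **(a)** hazard rate, with or without censoring: $Q=S$ and $Q_n=1-F_n$;
- **(b)** density with censoring: $Q=1-H$ and $1/Q_n=(1-F_n^0)/(1-F_n)$;
- **(c)** density without censoring: $Q=Q_n=1$.

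In each case $0\le 1/Q_n\le n+1$. For any kernel $K$, write $K_h=h^{-1}K(\cdot/h)$. The estimator and its error criteria are

$$
\eta_n(x)=\frac1n\sum_{i=1}^n\frac{K_h(x-X_i)\Delta_i}{Q_n(X_i)},\qquad \Gamma(h)=\int(\eta_n-\eta)^2w,\qquad M(h)=E\Gamma(h),
$$

where $w$ is a weight function. The cross-validation score is

$$
CV(h)=\int\eta_n^2w-\frac{2}{n(n-1)}\sum_{i\ne j}\frac{K_h(X_i-X_j)\,w(X_i)\Delta_i\Delta_j}{Q_n(X_i)Q_n(X_j)}.
$$

Let $\hat h_0$, $h_0$ and $\hat h_c$ be the smallest minimizers of $\Gamma$, $M$ and $CV$ over $[1/n,\bar h]$, where the constant $\bar h$ is specified below. All three depend on $n$. We study

$$
D_n=(D_{n1},D_{n2})^\top=n^{1/10}\left(\frac{\hat h_0-h_0}{\hat h_0},\ \frac{\hat h_c-\hat h_0}{\hat h_0}\right)^{\!\top}.
$$

Throughout, $n\ge n_0$ for a large nonrandom $n_0$. A dot denotes the operator $h\,\partial/\partial h$. We put $b_h=K_h*\eta-\eta$ and $\beta(h)=\int b_h^2w$.

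## 3. Main results

We use three conditions.

**C.1.** $K$ is symmetric, Lipschitz on $\mathbb R$ and supported in $[-1,1]$, with $\int K=1$ and $\int u^2K=2k\ne0$. For some $\alpha\in(0,1/3]$, the function $W=-(uK)'$ satisfies $\|W_{e^s}-W\|_2\le C|s|^\alpha$ for $|s|\le1$.

**C.2.** The weight $w\ge0$ has bounded variation. A closed interval $J$, possibly unbounded, contains the $\delta_0$-neighborhood of its support for some $\delta_0>0$. On $J$, the functions $\eta,\eta',\eta''$ exist and are bounded and integrable, and $\eta''$ is uniformly continuous with modulus $\omega$. Also $\int(\eta'')^2w>0$.

**C.3.** In cases (a) and (b), $\inf_JS>0$.

Fix $\bar h<\min(1,\delta_0/2)$ such that $\inf_{0<h\le\bar h}h^{-4}\ddot\beta(h)>0$. By Lemma 4.4, every sufficiently small positive constant qualifies. Put $\omega_n=\omega(n^{-1/5})$.

Call a sequence $(Y_j)$ of nonnegative random variables *tame* if $\sup_jE\exp(cY_j^2)<\infty$ for some $c>0$ and $\sum_{j\le N}Y_j^2=O(N)$ almost surely. A sum of two tame sequences is tame. A tame sequence is $O_p(1)$, and is almost surely $O(\sqrt{\log j})$.

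The constant $C_2$ and the covariance function $\Sigma$ are defined after the theorems. We write $\Sigma_{ij}$ for the entries of $\Sigma(0)$.

**Theorem 3.1.** *Assume C.1–C.3. On an enlarged probability space there is a centered stationary Gaussian process $Z=(Z_1,Z_2)^\top$, with continuous paths and $EZ(s)Z(s+t)^\top=\Sigma(t)$, such that almost surely, for all $n\ge n_0$,*

$$
|D_n-Z(\log n)|\le \Xi\,n^{-\gamma}+\omega_n^{\gamma}\,Y_{\lfloor\log n\rfloor}.\tag{3.1}
$$

*Here $\gamma>0$ is a constant, $\Xi$ is a finite random variable and $(Y_j)$ is tame. Moreover, almost surely, $n^{4/5}\Gamma(\hat h_0)\to C_2$ and*

$$
\begin{aligned}
n[\Gamma(h_0)-\Gamma(\hat h_0)]&=2C_2\{1+O(\omega_n)\}D_{n1}^2+O(n^{-\gamma}),\\
n[\Gamma(\hat h_c)-\Gamma(\hat h_0)]&=2C_2\{1+O(\omega_n)\}D_{n2}^2+O(n^{-\gamma}).
\end{aligned}\tag{3.2}
$$

The right side of (3.1) is $o_p(1)$ and almost surely $o(\sqrt{\log\log n})$. If $\eta''$ is Hölder continuous, it almost surely decreases like a power of $n$.

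**Theorem 3.2.** *Assume C.1–C.3. Then $\Sigma(0)$ is nonsingular, and the following hold.*

(i) *The processes $t\mapsto D_{\lfloor ne^t\rfloor}$ converge in law to $Z$, uniformly on compact intervals. In particular, $D_n\to_LN(0,\Sigma(0))$.*

(ii) *Almost surely, $D_n/\sqrt{2\log\log n}$ is bounded and its set of limit points is $\{x:x^\top\Sigma(0)^{-1}x\le1\}$. In particular,*

$$
\limsup_{n\to\infty}\frac{n^{1/10}|\hat h_c/\hat h_0-1|}{\sqrt{2\log\log n}}=\Sigma_{22}^{1/2},\qquad
\limsup_{n\to\infty}\frac{n[\Gamma(\hat h_c)-\Gamma(\hat h_0)]}{\log\log n}=4C_2\Sigma_{22}.
$$

(iii) *Almost surely,*

$$
\frac1{\log N}\sum_{n=n_0}^N[\Gamma(\hat h_c)-\Gamma(\hat h_0)]\to2C_2\Sigma_{22},
$$

*and the same holds with $h_0$ and $\Sigma_{11}$ in place of $\hat h_c$ and $\Sigma_{22}$. Also, almost surely,*

$$
\frac1{\log N}\sum_{n=n_0}^N\frac1n I_{[\Gamma(\hat h_c)<\Gamma(h_0)]}\to P\{|Z_2(0)|<|Z_1(0)|\}\in(0,1).
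$$

(iv) *Let $N_\varepsilon$ be the last $n$ with $|\hat h_c/\hat h_0-1|>\varepsilon$, or $0$ if there is none. As $\varepsilon\to0$,*

$$
\varepsilon^{10}N_\varepsilon\to_L\sup_{t\ge0}e^{-t}|Z_2(t)|^{10}.
$$

For the lower bound, choose $g\in C^2$ with compact support in $\{x\in\operatorname{int}J:\eta(x)>0\}$, such that $\int g=0$ and $k\int w\eta''g>0$. The proof shows that such a $g$ always exists. Let $P_\theta$ be the law of the data when the target is $\eta^\theta=\eta+\theta g$ and $H$ is unchanged. Under $P_\theta$, the bandwidth $\hat h_0$ refers to the target $\eta^\theta$.

**Theorem 3.3.** *Assume C.1–C.3. There are $\theta_0,c_0>0$ such that, for every sequence of data-driven bandwidths $\hat h$ and Lebesgue-almost every $\theta\in(-\theta_0,\theta_0)$,*

$$
\limsup_{n\to\infty}\frac{n^{1/10}|\hat h/\hat h_0-1|}{\sqrt{2\log\log n}}\ge c_0\qquad P_\theta\text{-almost surely}.
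$$

We now define the constants. Let $v=\eta/Q$ on $J$ and $v=0$ elsewhere, and put

$$
a=\int K^2\int wv,\qquad b=k^2\int(\eta'')^2w,\qquad C_0=\Big(\frac a{4b}\Big)^{1/5},\qquad C_2=5bC_0^4.
$$

Here $a>0$, because $\eta''=0$ almost everywhere on $\{\eta=0\}$. With $\phi_*=w\eta''$, let

$$
\tau^2=\begin{cases}\displaystyle\int\phi_*^2v&\text{in case (a)},\\[2mm]
\displaystyle\int\Big\{\phi_*(x)-\frac1{S^0(x)}\int_x^\infty\phi_*f^0\Big\}^2\frac{f^0(x)}{1-H(x)}\,dx&\text{in case (b)},\\[2mm]
\displaystyle\int\phi_*^2\eta-\Big(\int\phi_*\eta\Big)^2&\text{in case (c)}.\end{cases}\tag{3.3}
$$

In case (b) the integrand is zero to the right of $J$. Finally, put $V=(K*W,-W)^\top$ and $\mathbf e=(1,-1)^\top$. For $t\ge0$,

$$
\Sigma(t)=\frac{\int w^2v^2}{2C_0C_2^2}\,e^{-9t/10}\int V(u)V(e^{t/5}u)^\top du+\frac{k^2C_0^4\tau^2}{C_2^2}\,e^{-t/2}\,\mathbf e\mathbf e^\top.\tag{3.4}
$$

**Remark 3.1 (The variance).** Theorem 3.2(i) and (3.2) give the normal and chi-square limits in Theorems 3.1 and 3.2 of Patil (1993), with one change. That paper has $\int\phi_*^2v-(\int\phi_*\eta)^2$ in place of $\tau^2$, which is the value for known $Q$. Estimating $Q$ contributes to $\dot\Gamma$ at order $n^{-1/2}h^2\asymp n^{-9/10}$. This is the leading stochastic order, whereas the proof of Lemma 4.3 there uses $n^{-19/20}$. For hazard rates the two variances differ whenever $\int w\eta''\eta\ne0$. Our expression in case (a) has the form found by Gámiz et al. (2016, 2019) for the local linear estimator.

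**Remark 3.2 (Scope).** The last requirement in C.1 holds when $K'$ is piecewise Hölder continuous. Thus the Epanechnikov kernel is allowed, and Patil's condition on $K''$ is not needed. On the other hand, C.2 asks for smoothness on a neighborhood of the support of $w$, which excludes boundary bias. In case (b), C.3 bounds $S^0$ as well as $1-H$ away from zero. Theorem 3.3 concerns the order of the rate, and we do not claim that the constant $\Sigma_{22}^{1/2}$ is the best possible.

The proofs use the notation and lemmas of Section 4. The exponent $\gamma>0$ may decrease from line to line.

**Proof of Theorem 3.1.** Let $h_n$ minimize $M_*(h)=a/(nh)+\beta(h)$, and put $\lambda_n=\ddot M_*(h_n)$. By Lemma 4.5, we may apply Lemma 4.6 to $\Gamma$ with $R=R_1(h_n)$, and to $CV$ with $R=R_1(h_n)+R_2(h_n)$. Since $ER_1=0$, taking expectations in (4.7) shows that it also applies to $M$ with $R=0$. Hence, almost surely,

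$$
D_n=-n^{1/10}\lambda_n^{-1}\mathbf R_n+O(n^{-\gamma}),\qquad \mathbf R_n=(R_1(h_n),R_2(h_n))^\top.\tag{3.5}
$$

By Lemma 4.4, $n^{4/5}\lambda_n=4C_2\{1+O(\omega_n)\}$. The second conclusion of Lemma 4.6 therefore gives (3.2). Together with the last assertion of Lemma 4.5, it also gives $n^{4/5}\Gamma(\hat h_0)\to C_2$.

Take $T^*$ and $\mathbb B$ from Lemma 4.8, and define

$$
G(t,s)=2e^{-11t/10}\,T^*_{e^t}(C_0e^{s-t/5}),\qquad G_0(t)=e^{-t/2}\mathbb B(e^t).
$$

Put $s_n=\log(n^{1/5}h_n/C_0)$, which is $O(\omega_n)$. Lemmas 4.7 and 4.8 show that

$$
n^{9/10}\mathbf R_n=G(\log n,s_n)+4kC_0^2e^{2s_n}\tau G_0(\log n)\mathbf e+\varrho_n,\tag{3.6}
$$

where $|\varrho_n|$ has a bound of the form (3.1).

For $u\ge0$, the definition of $T^*$ gives

$$
EG(t,s)G(t+u,s')^\top=\frac{8\int w^2v^2}{C_0}\,e^{-9u/10-s'}\int V(x)V(e^{s-s'+u/5}x)^\top dx.
$$

Thus $(G,G_0)$ is stationary in $t$. By C.1 it is Hölder continuous of order $\alpha$ in $L^2$ for $|s|\le1$. By the theorems of Kolmogorov and Fernique, its Hölder norms of order $\alpha/2$ on $[j,j+1]\times[-1,1]$, supremum included, are finite and have Gaussian tails. These norms form a stationary sequence, so they are tame by the ergodic theorem.

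We may therefore replace $s_n$ by $0$ in (3.6), and $n^{4/5}\lambda_n$ by $4C_2$ in (3.5), at the cost of $\omega_n^{\alpha/2}$ times a tame sequence. This proves (3.1) with

$$
Z(t)=-(4C_2)^{-1}\{G(t,0)+4kC_0^2\tau G_0(t)\mathbf e\}.
$$

Since $G$ and $G_0$ are independent, the covariance of $Z$ is (3.4). □

**Proof of Theorem 3.2.** The Fourier transform of $W$ is analytic and not identically zero, and that of $K$ is not constant. Hence $K*W$ and $W$ are linearly independent, and $\Sigma(0)$ is nonsingular.

The Hölder norms of $Z$ are tame, so (3.1) extends to continuous time. With a new $\Xi$ and a new tame sequence,

$$
|D_{\lfloor e^t\rfloor}-Z(t)|\le\Xi e^{-\gamma t}+\omega(e^{-t/5})^\gamma\,Y_{\lfloor t\rfloor}.\tag{3.7}
$$

Part (i) follows from (3.7) and stationarity.

For (ii) we use a theorem of Pickands (1967). Suppose that a continuous centered stationary Gaussian process has variance 1, and that its correlation is $1-O(|t|^c)$ at zero and $O(t^{-c})$ at infinity for some $c>0$. Then its maximum over $[0,T]$ is almost surely asymptotic to $\sqrt{2\log T}$.

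Append an independent standard Ornstein–Uhlenbeck coordinate to $\Sigma(0)^{-1/2}Z$, and apply this theorem in a countable dense set of directions in $\mathbb R^3$. After division by $\sqrt{2\log t}$, the three-dimensional process is bounded, and its limit points lie in the unit ball and include the unit sphere. The projection of this limit set on the first two coordinates is the unit disk. Now (3.7) and (3.2) give (ii).

For (iii), tameness and (3.7) imply

$$
T^{-1}\int_{\log n_0}^T|D_{\lfloor e^t\rfloor}-Z(t)|^2dt\to0\quad\text{almost surely}.
$$

The process $Z$ is ergodic because $\Sigma(t)\to0$. Hence, almost surely, the measures $(\log N)^{-1}\sum_{n\le N}n^{-1}\delta_{D_n}$ converge to $N(0,\Sigma(0))$, weakly and with their second moments. The limit gives no mass to $\{|x_1|=|x_2|\}$, so (3.2) yields (iii).

For (iv) we argue as Hjort and Fenstad (1992) do for last exit times. We have $N_\varepsilon<m$ exactly when

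$$
\sup_{n\ge m}(m/n)^{1/10}|D_{n2}|\le\varepsilon m^{1/10}.
$$

The expectation of $\sup_{j\ge j_0}e^{-(j-j_0)/10}Y_j$ is bounded in $j_0$. By (3.7) and stationarity, the left side therefore converges in law to $\sup_{t\ge0}e^{-t/10}|Z_2(t)|$. Take $m=\lceil y\varepsilon^{-10}\rceil$, where $y>0$ is a continuity point of the asserted limit law. □

**Proof of Theorem 3.3.** Suppose that no $g$ exists. Then $w\eta''$ is almost everywhere constant on the open set $\{x\in\operatorname{int}J:\eta(x)>0\}$, and the constant is nonzero by C.2. So this set lies in the support of $w$, and $\eta'$ is strictly monotone on each of its components. But $\eta'$ tends to zero at both ends of a component, a contradiction.

Take $\theta_0$ small, and let $\Theta=(-\theta_0,\theta_0)$. For $\theta\in\Theta$, conditions C.1–C.3 hold for $\eta^\theta$ with the same $\bar h$. We may also assume that $C_0(\theta)/C_0(0)\in(1/2,2)$, and that

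$$
\kappa(\theta)=kC_0(\theta)^2C_2(\theta)^{-1}\int w(\eta^\theta)''g
$$

is bounded below by a positive constant.

The likelihood ratio of one observation with respect to $P_0$ is $\{1+\theta g(X)/\eta(X)\}^\Delta$ times a second factor. That factor is $\exp(-\theta\int_{-\infty}^Xg)$ for hazard rates and $\{1+\theta\int_X^\infty g/S^0(X)\}^{1-\Delta}$ for densities. Hence Lemma 4.9 applies, and the Fisher information $I(\theta)$ is positive and bounded.

For $t\in\Theta$, let $\Gamma^t$ be the ISE relative to $\eta^t$. Let $\hat h(t)$ be its smallest minimizer on $\mathcal I_n=[\frac12,2]\,C_0(0)n^{-1/5}$. These are statistics, so we can define an estimator

$$
\hat\theta_n=\sup\{t\in\Theta\cap\mathbb Q:\hat h(t)\le\hat h\},\qquad\sup\emptyset=-\theta_0.
$$

Fix $\theta$ and work under $P_\theta$. With $\ell(h)=\int wg\eta_n$, the function $\Gamma^t-\Gamma^\theta+2(t-\theta)\ell$ does not depend on $h$. By Lemma 4.3,

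$$
\dot\ell(h)=\int wg\dot b_h+\mu_n(W_h*(wg))=\int wg\dot b_h+O_\prec(n^{-1/2}).\tag{3.8}
$$

The remainder is Hölder continuous in $h$ with a constant bounded by a power of $n$, so a grid makes its bound uniform on $\mathcal I_n$. By (4.5), $\ell$ is almost surely strictly increasing on $\mathcal I_n$ for large $n$. Adding the minimizing inequalities at $t<t'$ gives $\ell(\hat h(t'))\ge\ell(\hat h(t))$. Thus $\hat h(t)$ is nondecreasing in $t$.

Let $t_\pm=\theta\pm u\sqrt{2n^{-1}\log\log n}$, with $u>0$ rational. By (3.8), Lemma 4.6 applies to $\Gamma^{t_\pm}$ with $R=R_1(h_n)-2(t_\pm-\theta)\int wg\dot b_{h_n}$. The minimizers over $[1/n,\bar h]$ eventually lie in $\mathcal I_n$, and almost surely

$$
\hat h(t_\pm)/\hat h_0-1=\{\pm u\kappa(\theta)+o(1)\}\,n^{-1/10}\sqrt{2\log\log n}.
$$

If the upper limit in the theorem is less than $u\kappa(\theta)$, then eventually $\hat h(t_-)<\hat h<\hat h(t_+)$, and so $t_-\le\hat\theta_n\le t_+$. For almost every $\theta$, Lemma 4.9 shows that this has probability zero when $u<I(\theta)^{-1/2}$. The theorem follows with $c_0=\inf_\Theta\kappa I^{-1/2}$. □

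## 4. Lemmas

Conditions C.1–C.3 are assumed in Lemmas 4.1–4.8, and $1/n\le h\le\bar h$. The letters $c$ and $C$ denote generic positive constants. Only points of $J$ affect the criteria, so we set $\eta=0$ off $J$.

Adapting the notation of Erdős, Knowles and Yau (2013), write $Y\prec y$ or $Y=O_\prec(y)$ if

$$
(E|Y|^p)^{1/p}\le C_{p,\varepsilon}\,n^\varepsilon y\quad\text{for all }p\ge1,\ \varepsilon>0,
$$

uniformly in any further parameters. Such bounds are preserved by products, by integration over a parameter, and by maxima over polynomially many terms. By the Borel–Cantelli lemma they imply $Y=O(n^\varepsilon y)$ almost surely for every $\varepsilon>0$. When $|Y|/y$ is bounded by a power of $n$, events of exponentially small probability can be ignored.

Put $\rho_n=Q/Q_n-1$ on $J$ and $\xi_i=\Delta_iI_{[X_i\in J]}/Q(X_i)$. Define the signed measures

$$
m_i=\xi_i\delta_{X_i}-\eta(x)\,dx,\qquad\hat m_i=m_i+\rho_n(X_i)\xi_i\delta_{X_i},\qquad\mu_n=n^{-1}\sum_{i\le n}\hat m_i.
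$$

The $m_i$ are i.i.d. and centered. Write $\mu(\phi)=\int\phi\,d\mu$ and $A(m,m')=\iint A\,dm\,dm'$. Let

$$
U(A)=\frac1{n(n-1)}\sum_{i\ne j}A(m_i,m_j),
$$

and define $\hat U(A)$ in the same way from the $\hat m_i$. We use the norms $\|\phi\|^2=\int\phi^2\eta$ and $\|A\|^2=\iint A(x,y)^2\eta(x)\eta(y)\,dx\,dy$.

Call $A$ *local* if $|A(x,y)|\le Ch^{-1}I_{[|x-y|\le Ch]}$. For such kernels,

$$
\|A\|\le Ch^{-1/2},\qquad|A(m_1,m_2)-\xi_1\xi_2A(X_1,X_2)|\le C.\tag{4.1}
$$

Finally, $w$ and $v$ have bounded variation. Hence the oscillation of either function on $[x-Ch,x+Ch]$ has integral $O(h)$ over $x$.

**Lemma 4.1.** *If $A$ is local and $\mathcal P$ is a set of pairs of distinct indices not exceeding $n$, then*

$$
\sum_{(i,j)\in\mathcal P}A(m_i,m_j)\prec|\mathcal P|^{1/2}\|A\|+(n/h)^{1/2}.
$$

*In particular, $U(A)\prec n^{-1}\|A\|+n^{-3/2}h^{-1/2}$.*

**Proof.** Let $\mathcal H$ be a bounded kernel that is centered in each argument. The inequality of Giné, Latała and Zinn (2000, Section 3), with decoupling [de la Peña and Giné (1999), Theorem 3.1.1], bounds the $L^p$ norm of $\sum_{\mathcal P}\mathcal H(O_i,O_j)$ by

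$$
C_p\Big\{|\mathcal P|^{1/2}\|\mathcal H\|_{2}+n^{1/2}\sup_o\big(\|\mathcal H(o,\cdot)\|_2+\|\mathcal H(\cdot,o)\|_2\big)+\|\mathcal H\|_\infty\Big\},
$$

where the norms refer to the law of the observations. The kernel $A(m_1,m_2)$ is the degenerate Hoeffding projection of $\xi_1\xi_2A(X_1,X_2)$. Its three norms are at most $C\|A\|$, $Ch^{-1/2}$ and $Ch^{-1}$, and $h^{-1}\le(n/h)^{1/2}$. □

The next lemma is a standard type of representation; compare Major and Rejtő (1988). We prove the form that we need.

**Lemma 4.2.** *There is a bounded function $\zeta$ with $E\zeta(O,x)=0$ such that*

$$
\sup_{x\in J}\Big|\rho_n(x)-n^{-1}\sum_i\zeta(O_i,x)\Big|\prec n^{-1},\qquad\sup_J|\rho_n|\prec n^{-1/2}.
$$

*The oscillation of $\rho_n$ on an interval $I\subset J$ is $O_\prec(\{F(I)/n\}^{1/2}+n^{-1})$.*

**Proof.** In case (c), take $\zeta=0$. In case (a), the Dvoretzky–Kiefer–Wolfowitz inequality and a Taylor expansion give the representation with $\zeta_a(O,x)=1-I_{[X>x]}/S(x)$.

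In case (b), $1+\rho_n$ is the product of $S/(1-F_n)$ and $(1-F_n^0)/S^0$. Outside an event of exponentially small probability, the number at risk exceeds $cn$ up to the right end of $J$. Expanding the logarithm and the reciprocal of the number at risk gives

$$
-\log\{1-F_n^0(x)\}=\frac1{n^2}\sum_{i,j}\Delta_iI_{[X_i\le x]}\Big\{\frac2{S(X_i)}-\frac{I_{[X_j\ge X_i]}}{S(X_i)^2}\Big\}+O_\prec(n^{-1}).
$$

The kernel is bounded. By Hoeffding's decomposition and the inequality quoted above, the right side equals $\Lambda(x)+n^{-1}\sum_i\chi(O_i,x)+O_\prec(n^{-1})$, where

$$
\Lambda=-\log S^0,\qquad\chi(O,x)=\frac{\Delta I_{[X\le x]}}{S(X)}-\int_{-\infty}^{x\wedge X}\frac{d\Lambda}S.
$$

This gives the representation at each $x$, with $\zeta=\zeta_a-\chi$.

In both cases, $|\zeta(O,y)-\zeta(O,x)|\le C\{I_{[x<X\le y]}+F(y)-F(x)\}$ for $x<y$. Bernstein's inequality gives the other two bounds at fixed points. To make all the bounds uniform, cut $J$ into $n$ intervals of $F$-measure at most $1/n$. Each contains $O_\prec(1)$ observations, so $\rho_n$ and $n^{-1}\sum_i\zeta(O_i,\cdot)$ oscillate by $O_\prec(n^{-1})$ on each. □

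For bounded $\phi$, define

$$
\psi_\phi(O_i)=m_i(\phi)+\int\zeta(O_i,x)\phi(x)\eta(x)\,dx,\qquad\Psi_n(\phi)=n^{-1}\sum_{i\le n}\psi_\phi(O_i).
$$

**Lemma 4.3.** *For bounded $\phi$ and symmetric local $A$,*

$$
\mu_n(\phi)-\Psi_n(\phi)\prec n^{-1}\|\phi\|_\infty,\qquad\Psi_n(\phi)\prec n^{-1/2}\|\phi\|+n^{-1}\|\phi\|_\infty,\tag{4.2}
$$

$$
\hat U(A)-U(A)\prec n^{-1}h^{-1/3}.\tag{4.3}
$$

*Also $\operatorname{Var}\psi_{\phi_*}=\tau^2$.*

**Proof.** By Lemma 4.2,

$$
\mu_n(\phi)=n^{-1}\sum_im_i(\phi)+n^{-2}\sum_{i,j}\zeta(O_j,X_i)\xi_i\phi(X_i)+O_\prec(n^{-1}\|\phi\|_\infty).
$$

Hoeffding's decomposition gives the first part of (4.2). Bernstein's inequality gives the second.

Let $\mathcal M(x)=\Delta I_{[X\le x]}-\Lambda(x\wedge X)$ be the counting process martingale. In case (a), $\psi_\phi=\int(\phi/S)\,d\mathcal M$. In case (b), Fubini's theorem gives

$$
\psi_\phi=\int S(x)^{-1}\Big\{\phi(x)S^0(x)-\int_x^\infty\phi f^0\Big\}\,d\mathcal M(x)
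$$

for $\phi$ supported in $J$. Since $E\,d\langle\mathcal M\rangle=S\,d\Lambda$, we obtain (3.3). Case (c) is immediate.

For (4.3), let $\upsilon_i=(n-1)^{-1}\sum_{j\ne i}A(\delta_{X_i},m_j)$. Then

$$
\hat U(A)-U(A)=\frac2n\sum_i\rho_n(X_i)\xi_i\upsilon_i+\frac1{n(n-1)}\sum_{i\ne j}\rho_n(X_i)\rho_n(X_j)\xi_i\xi_jA(X_i,X_j).\tag{4.4}
$$

Bernstein's inequality, conditionally on $O_i$, gives $\upsilon_i\prec(nh)^{-1/2}$ and $n^{-1}\sum_{j\ne i}\xi_j|A(X_i,X_j)|\prec1$. So the second term in (4.4) is $O_\prec(n^{-1})$.

Cut $J$ into $\lceil h^{-1/3}\rceil$ intervals of $F$-measure at most $h^{1/3}$. In the first term, replace $\rho_n$ on each interval by its value at a fixed point of that interval. By Lemma 4.2, the error is

$$
O_\prec\{n^{-1/2}h^{1/6}(nh)^{-1/2}\}=O_\prec(n^{-1}h^{-1/3}).
$$

For one interval $I$, put $A_I(x,y)=I_{[x\in I]}A(x,y)$. Then

$$
n^{-1}\sum_iI_{[X_i\in I]}\xi_i\upsilon_i=U(A_I)+n^{-1}\sum_jA_I(\eta\,dx,m_j)\prec n^{-1/2},
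$$

by Lemma 4.1 and because the last summands are bounded and centered. Multiplying by $\sup_J|\rho_n|$ and summing over the intervals proves (4.3). □

Put $c_h=K_h*b_h$. Recall that $M_*(h)=a/(nh)+\beta(h)$.

**Lemma 4.4.** *For $j=0,1,2$, uniformly on the support of $w$,*

$$
(h\partial_h)^jb_h=2^jkh^2\eta''+O(h^2\omega(h)),\tag{4.5}
$$

*and the same holds for $c_h$. Also $(h\partial_h)^j\beta=4^jbh^4\{1+O(\omega(h))\}$. The minimizer $h_n$ of $M_*$ on $(0,\bar h]$ is unique, and $|\log(h_n/h_m)|\le|\log(n/m)|$. Up to factors $1+O(\omega_n)$, the quantities $h_n$, $M_*(h_n)$ and $\lambda_n=\ddot M_*(h_n)$ equal $C_0n^{-1/5}$, $C_2n^{-4/5}$ and $4C_2n^{-4/5}$. For $|s|\le1$,*

$$
\ddot M_*(h_ne^s)=\lambda_n\{1+O(|s|)\}.\tag{4.6}
$$

**Proof.** We have

$$
\dot b_h(x)=\int K(u)\,hu\,\eta'(x+hu)\,du,\qquad\ddot b_h=\dot b_h+h^2(u^2K)_h*\eta''.
$$

Taylor's formula with integral remainder gives (4.5). It also gives $L^1$ bounds $Ch^2$ for the three functions on the support of $w$, and these yield the expansions of $\beta$. The same argument applies to $c_h=(K*K-K)_h*\eta$, whose kernel has integral $0$ and second moment $2k$.

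Since $u^2K$ is Lipschitz, $\ddot b_h$ is locally Lipschitz in $\log h$ with constant $Ch^2$. This gives (4.6).

By the choice of $\bar h$, both $\ddot\beta$ and $\dot\beta$ are positive. So $M_*$ is strictly convex in $\log h$, and $h_n$ solves $h\dot\beta(h)=a/n$. The derivative of $\log(h\dot\beta)$ with respect to $\log h$ is at least 1. The remaining assertions follow. □

Define

$$
A_h(x,y)=\int K_h(u-x)K_h(u-y)w(u)\,du,\qquad B_h(x,y)=K_h(x-y)\{w(x)+w(y)\}.
$$

We have $\dot K_h=W_h$, where we fix a bounded even version of $W$. So $A_h$, $\dot A_h$ and $\dot B_h$ are symmetric and local. The criteria are absolutely continuous in $h$, and their derivatives are taken in this version. Put

$$
R_1(h)=U(\dot A_h)+2\Psi_n(w\dot c_h),\qquad R_2(h)=-U(\dot B_h)-2\Psi_n(w\dot b_h).
$$

**Lemma 4.5.** *With $\epsilon_n(h)=n^{-1}h^{-1/3}+n^{-3/2}h^{-1}+n^{-1/2}h^{5/2}$,*

$$
\dot\Gamma=\dot M_*+R_1+O_\prec(\epsilon_n(h)),\qquad h\partial_h(CV-\Gamma)=R_2+O_\prec(\epsilon_n(h)).\tag{4.7}
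$$

*Both $R_i(h)$ and $\epsilon_n(h)$ are $O_\prec(n^{-1}h^{-1/2}+n^{-1/2}h^2)$. For $|s|\le1$, we have $\epsilon_n(h_ne^s)=O(n^{-9/10-1/30})$, and the increments of $U(\dot A_h)$, $U(\dot B_h)$ and $R_i(h)$ between $h_n$ and $h_ne^s$ are*

$$
O_\prec\{n^{-9/10}(|s|^\alpha+n^{-1/2})\}.\tag{4.8}
$$

*Finally, $\Gamma(h_n)=M_*(h_n)+O_\prec(n^{-9/10})$.*

**Proof.** Substituting $\eta_n-\eta=K_h*\mu_n+b_h$ and expanding gives the exact identities

$$
\Gamma=(1-n^{-1})\hat U(A_h)+n^{-2}\sum_iA_h(\hat m_i,\hat m_i)+2\mu_n(K_h*(wb_h))+\beta,
$$

$$
CV-\Gamma=-\hat U(B_h)-2\mu_n(w\,(K_h*\eta))-\int\eta^2w.
$$

Apply $h\partial_h$. The second formula in (4.7) follows from Lemma 4.3.

For the first formula, Lemma 4.2 and Bernstein's inequality give

$$
n^{-2}\sum_i\dot A_h(\hat m_i,\hat m_i)=n^{-1}\int\dot A_h(x,x)v(x)\,dx+O_\prec(n^{-1}+n^{-3/2}h^{-1}).
$$

The integral is $-a/h+O(1)$, because $2\int WK=-\int K^2$ and $w$ has bounded variation. Next, the function

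$$
K_h*(w\dot b_h)+W_h*(wb_h)-w\dot c_h
$$

is bounded at $x$ by $Ch^2$ times the oscillation of $w$ on $[x-h,x+h]$. Its norm $\|\cdot\|$ is therefore $O(h^{5/2})$. Lemmas 4.1 and 4.3 now give (4.7) and the bounds on $R_i$. The same estimates, applied before differentiation, give the assertion about $\Gamma(h_n)$.

By C.1 and Young's inequality, $\|\dot A_{he^s}-\dot A_h\|$ and $\|\dot B_{he^s}-\dot B_h\|$ are at most $Ch^{-1/2}|s|^\alpha$. By Lemma 4.4, the increments of $w\dot b_h$ and $w\dot c_h$ are uniformly at most $Ch^2|s|$. Lemma 4.1 and (4.2) give (4.8). □

**Lemma 4.6.** *Let $\Phi$ be a random absolutely continuous function of $s=\log(h/h_n)$, $1/n\le h\le\bar h$, with $\Phi'(s)=\dot M_*(h_ne^s)+r(s)$. Put $q(s)=e^{-s/2}+e^{2s}$. Suppose that $r(s)\prec n^{-9/10}q(s)$ and that, for some random variable $R$,*

$$
r(s)-R\prec n^{-9/10}(|s|^\alpha+n^{-1/30}),\qquad|s|\le1.
$$

*Let $\varepsilon=\alpha/100$. Almost surely, for large $n$, every minimizer $\hat s$ of $\Phi$ satisfies $|\hat s|\le n^{-1/10+\varepsilon}$, and*

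$$
\hat s=-R/\lambda_n+O(n^{-1/10-3\varepsilon}),\qquad\Phi(s)-\Phi(\hat s)=\tfrac12\lambda_n(s-\hat s)^2+O(n^{-1-2\varepsilon}),
$$

*uniformly for $|s|\le n^{-1/10+\varepsilon}$.*

**Proof.** Cut the range of $s$ into cells of length $n^{-1/10}$, and integrate $|r|$ over each cell. Almost surely, for large $n$ and all $|s|\ge n^{-1/10}$,

$$
\Big|\int_0^sr\Big|\le n^{-9/10+\varepsilon/2}\Big|\int_0^sq\Big|.
$$

On the other hand, $\ddot M_*(h_ne^s)\ge cn^{-4/5}(e^{-s}+e^{4s})$, so

$$
M_*(h_ne^s)-M_*(h_n)\ge cn^{-4/5}\min(|s|,1)\Big|\int_0^sq\Big|.
$$

Hence $\Phi(s)>\Phi(0)$ outside the window $|s|\le n^{-1/10+\varepsilon}$.

The integral of $|r-R|$ over the window is $O_\prec(n^{-1-8\varepsilon})$. With (4.6) we obtain, almost surely and uniformly in the window,

$$
\Phi(s)-\Phi(0)=\tfrac12\lambda_ns^2+Rs+O(n^{-1-7\varepsilon}).
$$

Since $R\prec n^{-9/10}$, the point $-R/\lambda_n$ eventually lies in the window. Completing the square gives both conclusions. □

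**Lemma 4.7.** *Let $\phi_h$ be $w(h^{-2}\dot b_h-2k\eta'')$ or $w(h^{-2}\dot c_h-2k\eta'')$. There is a tame sequence $(Y_j)$ with $n^{1/2}|\Psi_n(\phi_{h_n})|\le\omega_nY_{\lfloor\log n\rfloor}$.*

**Proof.** By Lemma 4.4, $\|\phi_h\|_\infty+\|\dot\phi_h\|_\infty\le C\omega(h)$. For $\lfloor\log n\rfloor=j$, the bandwidths $h_n$ lie in an interval $[h_j^-,h_j^+]$ whose ends are of order $e^{-j/5}$. Let $L_l(\phi)$ be the largest absolute partial sum of the $\psi_\phi(O_i)$ over the block $\{i:\lfloor\log i\rfloor=l\}$. For $l\le j$ put, with $0/0=0$,

$$
Y_{jl}=\frac{e^{-l/2}}{\omega(e^{-j/5})}\Big\{L_l(\phi_{h_j^-})+\int_{h_j^-}^{h_j^+}L_l(\dot\phi_h)\frac{dh}h\Big\}.
$$

The asserted inequality holds with $Y_j=C\sum_{l\le j}e^{-(j-l)/2}Y_{jl}$. By Hoeffding's maximal inequality and Minkowski's inequality, $Y_{jl}$ and $Y_j$ have $L^p$ norms at most $C\sqrt p$. This gives the exponential moment.

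By the Cauchy–Schwarz inequality,

$$
\sum_{j\le N}Y_j^2\le C\sum_{l\le N}\ \sum_{j\ge l}e^{-(j-l)/2}Y_{jl}^2.
$$

The inner sums are independent and have bounded second moments. By the strong law, the right side is almost surely $O(N)$. □

We turn to the Gaussian approximation. Put

$$
T_n(h)=\sum_{i<j\le n}\big(\dot A_h(m_i,m_j),\,-\dot B_h(m_i,m_j)\big)^\top.
$$

Given a standard Gaussian white noise $\mathbb W$ on $\mathbb R^3$, define

$$
T_y^*(h)=2\Big(\int w^2v^2\Big)^{1/2}\int I_{[0<x_1<x_2\le y]}\,V_h(u)\,\mathbb W(dx_1\,dx_2\,du).
$$

**Lemma 4.8.** *On an enlarged probability space there are such a white noise $\mathbb W$ and a standard Brownian motion $\mathbb B$, independent of each other, such that almost surely, for some constant $\gamma>0$,*

$$
T_n(h_n)-T_n^*(h_n)=O(n^{11/10-\gamma}),\qquad n\Psi_n(\phi_*)-\tau\mathbb B(n)=O(n^{1/2-\gamma}).
$$

**Proof.** The bandwidth changes with $n$, so each block of observations must be coupled at once for all the later bandwidths at which it matters.

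*Step 1: Blocks.* Let $n_l=l^{200}$ and $d_l=n_l-n_{l-1}$, and consider large $l$. Form a vector $\Omega_l$ with the coordinates

$$
(d_ln_{l-1})^{-1/2}\sum_{n_{l-1}<j\le n_l}\ \sum_{i\le n_{l-1}}\mathcal H(O_i,O_j)\qquad\text{and}\qquad d_l^{-1/2}\sum_{n_{l-1}<j\le n_l}\psi_{\phi_*}(O_j).
$$

Here $\mathcal H(O_i,O_j)$ runs through $h^{1/2}\dot A_h(m_i,m_j)$ and $-h^{1/2}\dot B_h(m_i,m_j)$, for $h=h_{n_r}$ and $l\le r\le l^2$. The dimension is $\nu\le3l^2$. With $N=n_l$, these bandwidths lie between $cN^{-2/5}$ and $CN^{-1/5}$.

Define $\Omega_l^*$ with the same normalizations. It uses the part of the integral $T^*$ over the rectangle $(0,n_{l-1}]\times(n_{l-1},n_l]$, and the increment of $\tau\mathbb B$ over $(n_{l-1},n_l]$. The $\Omega_l^*$ are independent Gaussian vectors. Let $C^*$ be the covariance matrix of $\Omega_l^*$.

Given the first $n_{l-1}$ observations, $\Omega_l$ is $d_l^{-1/2}$ times a sum of i.i.d. copies of a centered vector $y$. Let $\hat C$ be the conditional covariance matrix of $y$.

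*Step 2: Moments.* We claim that, uniformly in the coordinates,

$$
Ey_p^4\le C,\qquad E|\hat C_{pq}-C_{pq}^*|\le CN^{-1/10}.\tag{4.9}
$$

By (4.1),

$$
|\mathcal H(O_1,O_2)|\le C\xi_1\xi_2h^{-1/2}I_{[|X_1-X_2|\le Ch]}+Ch^{1/2}.\tag{4.10}
$$

So $\sup_oE\mathcal H(O,o)^2\le C$. Conditioning on the new observation gives $Ey_p^4\le C+C/(Nh)\le C$. The last coordinate of $y$ is bounded.

For kernels $\mathcal H$ and $\mathcal H'$ with bandwidths $h$ and $h'$, the entry of $\hat C$ is $n_{l-1}^{-1}\sum_{i,i'\le n_{l-1}}\mathcal K(O_i,O_{i'})$, where

$$
\mathcal K(o,o')=E\{\mathcal H(o,O)\mathcal H'(o',O)\}.
$$

This kernel is bounded and centered in each argument. By (4.10), $|\mathcal K(O_1,O_2)|\le C(hh')^{1/2}$ outside an event of probability $O(h+h')$. The entry therefore has variance $O(N^{-1}+h+h')=O(N^{-1/5})$.

Its mean is $E\mathcal H\mathcal H'$. By (4.1), this equals, up to $O(N^{-1/10})$, the inner product in $L^2(\mathbb R^2)$ of the corresponding components of

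$$
h^{1/2}(\dot A_h,-\dot B_h)^\top(x,x')\,\{v(x)v(x')\}^{1/2}
$$

at the two bandwidths. The displayed function differs from $2h^{1/2}w(x)v(x)V_h(x-x')$ by at most

$$
Ch^{-1/2}I_{[|x-x'|\le2h]}\{\operatorname{osc}w+(\operatorname{osc}v)^{1/2}\},
$$

with oscillations taken on $[x-2h,x+2h]$. This difference has $L^2$ norm $O(h^{1/2})$. So the mean is within $O(N^{-1/10})$ of the corresponding entry of $4(hh')^{1/2}\int w^2v^2\int V_hV_{h'}^\top$, which is $C_{pq}^*$.

An entry that pairs $\mathcal H$ with $\psi_{\phi_*}$ has mean zero and variance $O(h)$, since $\sup_oE|\mathcal H(o,O)|\le Ch^{1/2}$. The last diagonal entry is exactly $\tau^2$. This proves (4.9).

*Step 3: Coupling.* Let $\mathcal D_l$ be the Wasserstein distance of order 1 between the conditional law of $\Omega_l$ and $N(0,C^*)$. Convolving a 1-Lipschitz function with $N(0,\sigma^2I)$ changes it by at most $\sigma\nu^{1/2}$. The second and third partial derivatives of the convolution are at most $C/\sigma$ and $C/\sigma^2$. Lindeberg's replacement argument, followed by interpolation between the two Gaussian laws, gives

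$$
E\mathcal D_l\le C\Big\{\sigma\nu^{1/2}+\sigma^{-2}d_l^{-1/2}\nu^2\sum_pE|y_p|^3+\sigma^{-1}\sum_{p,q}E|\hat C_{pq}-C_{pq}^*|\Big\}.
$$

Take $\sigma=N^{-1/20}$. Since $d_l\ge N^{1/2}$, (4.9) yields $E\mathcal D_l\le Cl^6N^{-1/20}=Cl^{-4}$.

Optimal couplings can be chosen measurably in the conditioning variables [Villani (2009), Corollary 5.22]. Using one new independent uniform variable for each $l$, construct $\Omega_l^*$ so that, given the first $n_{l-1}$ observations, it has law $N(0,C^*)$ and is optimally coupled with $\Omega_l$. Then $\Omega_l^*$ is independent of those observations and of the earlier uniform variables, and hence of its predecessors. The sequence $(\Omega_l^*)$ thus has the joint law described in Step 1. By the transfer theorem [Kallenberg (2002), Theorem 6.10], it arises from a pair $(\mathbb W,\mathbb B)$ on a further enlargement of the space.

Since $\sum_ll^2E|\Omega_l-\Omega_l^*|<\infty$,

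$$
|\Omega_l-\Omega_l^*|=O(l^{-2})\quad\text{almost surely}.\tag{4.11}
$$

*Step 4: Assembly.* Let $n_r\le n<n_{r+1}$ and $r_0=\lceil r^{1/2}\rceil$. By Lemma 4.4, $|\log(h_n/h_{n_r})|\le C/r$. By (4.8), replacing $h_n$ with $h_{n_r}$ changes $T_n$ by $O_\prec(n^{11/10}r^{-\alpha})$.

The number of pairs $i<j\le n$ outside the rectangles with indices $r_0\le l\le r$ is at most

$$
n_{r_0}^2+\sum_{l\le r}d_l^2+nd_{r+1}\le Cn^2/r.
$$

By Lemma 4.1, these pairs contribute $O_\prec(n^{11/10}r^{-1/2})$. Both bounds also hold for $T^*$, by computing Gaussian variances with areas in place of numbers of pairs.

For $r_0\le l\le r$ we have $l\le r\le l^2$, so the bandwidth $h_{n_r}$ occurs in $\Omega_l$. By (4.11), the sums over the remaining rectangles differ from their Gaussian counterparts by

$$
O\Big(nh_{n_r}^{-1/2}\sum_{l\ge r_0}l^{-2}\Big)=O(n^{11/10}r^{-1/2}).
$$

For the linear statistic, the $O(n/r)$ omitted indices contribute $O_\prec(n^{1/2}r^{-1/2})$, as does the corresponding part of $\mathbb B$. The coupling error is $O(n^{1/2}r^{-1/2})$. Since $r\asymp n^{1/200}$, the lemma follows. □

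The last lemma is an almost-everywhere version of the iterated logarithm lower bounds of Farrell (1964) and Duchi and Haque (2024).

**Lemma 4.9.** *Let $p_\theta$ be positive densities indexed by a bounded open interval $\Theta$. Suppose that $\log p_\theta$ has three uniformly bounded derivatives in $\theta$, and that the Fisher information $I(\theta)$ is positive. For any estimators $\hat\theta_n$ based on an i.i.d. sequence, and for almost every $\theta$,*

$$
\limsup_{n\to\infty}\frac{\sqrt n\,|\hat\theta_n-\theta|}{\sqrt{2\log\log n}}\ge I(\theta)^{-1/2}\qquad P_\theta\text{-almost surely}.
$$

**Proof.** Let $\pi=d\theta\,dP_\theta$ be the joint measure of the parameter and the data sequence. Put $N_l=l!$, so that $\log\log N_l\sim\log l$. Suppose the assertion fails. As $I$ is continuous, there are a compact interval $\Theta_0\subset\Theta$, a constant $c>0$ with $c^2\sup_{\Theta_0}I<1$, and an index $l_0$, such that the decreasing sets

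$$
E_l=\{\theta\in\Theta_0,\ |\hat\theta_{N_j}-\theta|<\delta_j\text{ for }l_0\le j\le l\},\qquad\delta_j=c\sqrt{2N_j^{-1}\log j},
$$

satisfy $\pi(E_l)\ge\pi_0>0$ for all $l$.

Let $E_l'$ be the set on which both $\theta$ and $\theta+2\delta_l$, with the same data, satisfy the conditions of $E_{l-1}$. We first show that $\pi(E_{l-1}\setminus E_l')\to0$. For fixed data, the section of $E_{l-1}$ is an interval. When it is nonempty, its right end $\theta^+$ is a function of the first $N_{l-1}$ observations. On $E_{l-1}\setminus E_l'$ we have $0\le\theta^+-\theta\le2\delta_l$.

A parameter shift of size $O(\delta_l)$ changes the law of these observations by $O(\delta_lN_{l-1}^{1/2})=o(1)$ in total variation. So, for each fixed $i\ge0$,

$$
\pi\{3i\delta_l\le\theta^+-\theta\le(3i+2)\delta_l\}\ge\pi(E_{l-1}\setminus E_l')-o(1).
$$

The sets on the left are disjoint and $\pi$ is finite, which proves the claim.

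Next consider the $N_l-N_{l-1}$ new observations. Under $P_\theta$, each log likelihood ratio of $\theta+2\delta_l$ to $\theta$ is $O(\delta_l)$. It has mean $-2\delta_l^2I(\theta)\{1+o(1)\}$ and variance $4\delta_l^2I(\theta)\{1+o(1)\}$. The integral of the minimum of the two joint densities is at least the probability that the sum of these terms is nonnegative. By the Berry–Esseen theorem, that probability is at least

$$
l^{-c^2I(\theta)+o(1)}-O(N_l^{-1/2})\ge1/l
$$

for large $l$, uniformly on $\Theta_0$.

On $E_l'$, at least one of $\theta$ and $\theta+2\delta_l$ violates the $l$th constraint. Integrate over $E_l'$ the minimum of the two joint densities of the first $N_l$ observations, and use $\min(xy,x'y')\ge\min(x,x')\min(y,y')$ to separate the old observations from the new. This gives

$$
2\pi(E_{l-1}\setminus E_l)\ge\frac{\pi(E_l')-o(1)}l\ge\frac{\pi_0-o(1)}l.
$$

The left side is summable in $l$ and the right side is not, a contradiction. □
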